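# The Edge of Chaos Is Not Enough to Train a Fourier Neural Operator: A Phase-Coherence Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether initialization at the edge of chaos suffices for training a deep Fourier neural operator (FNO), and prove that it does not. We consider FNOs of any fixed depth and width whose first and last Fourier layers are purely spectral, as in the mean-field theory of Koshizuka et al. All layers are trained by noisy gradient descent on a smooth local operator, with stationary Gaussian inputs spread over order $N$ Fourier modes. For every initial variance and every positive noise level, the network does no better than a *one-layer* FNO for $e^{cN}$ steps. With a linear output it does no better than a linear filter, even when the target is one time step of Burgers' equation. The cause is a symmetry of the Fourier phases, which the loss breaks too weakly to overcome the noise. Conversely, an initialization with coherent phases learns the same targets in a number of steps independent of $N$. The successful and the failing initialization can have identical hidden-signal statistics, Jacobian spectra and tangent-kernel spectra, so none of these determines trainability.

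## 1 Introduction

The Fourier neural operator (Li et al., 2021) is a standard surrogate model for partial differential equations. Each layer holds a separate weight matrix for each retained frequency. The architecture is universal (Kovachki et al., 2021), but making it deeper often fails to improve it (Tran et al., 2023).

Koshizuka et al. (2024) studied this problem through the mean-field theory of random networks. For an FNO with independent Gaussian spectral weights, they located the *edge of chaos*, the weight variance at which gradients neither vanish nor explode. Their analysis concerns the wide network at initialization. They leave open a sufficient condition for training, and propose dynamical isometry as a next step.

We analyze the whole optimization at finite width, and find an obstruction that mean-field theory cannot see. Signal propagation measures the sizes of signals and gradients. A local nonlinearity such as $u\,\partial_xu$ also requires the *phases* of the weights to agree across frequencies. Independent spectral weights start without this agreement. The question is whether training can create it.

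We prove three results.

1. **Expressivity (Theorem 3.3).** For all but an exponentially small fraction of phases, a deep FNO is no more accurate than a one-layer FNO. Its gradient is close to one that carries no information about the correct phases.
2. **Trainability (Theorem 3.4).** Noisy gradient descent does not reach the exceptional phases for $e^{cN}$ steps. This is the main theorem. It holds in the ordered phase, in the chaotic phase and at the edge of chaos, and also for Haar-unitary weights.
3. **Initialization (Theorem 3.5 and Corollary 3.6).** A spatially local initialization learns in $O(1)$ steps. Randomizing its phases preserves its signal propagation and raises the training time to $e^{cN}$.

## 2 Background

### 2.1 Fourier Neural Operators

A layer of the original FNO adds a Fourier multiplier and a pointwise linear map, called the densely connected (DC) module, and then applies an activation. Koshizuka et al. (2024) develop their theory for a *simplified FNO* without DC modules, and argue that the two versions behave alike at initialization. When all modes are retained, the DC module adds no expressive power, since it is a multiplier that is constant in frequency. Our results show that this constancy can decide whether the network trains.

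Existing theory gives mostly positive results. Cisneros-Velarde et al. (2025) prove loss reduction for wide FNOs, assuming that the iterates stay near initialization and that an averaged gradient stays large enough. Nguyen and Mücke (2024) obtain rates for shallow neural operators in the kernel regime. Chandramoorthy et al. (2026) bound approximation error and sample complexity. We keep the width fixed, let the number of active modes grow, and allow the weights to move far from initialization.

### 2.2 Mean-field Theory and Lower Bounds for Neural Networks

Poole et al. (2016) identified the order–chaos transition of random networks, and Schoenholz et al. (2017) related it to trainability. Later criteria use the input–output Jacobian spectrum (Pennington et al., 2017), the tangent-kernel spectrum (Xiao et al., 2020), or finite-width corrections (Caesar, 2026).

Our proof draws on three other lines of work.

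- **Symmetry.** Using the equivariance of an algorithm to prove lower bounds goes back to Ng (2004). Abbe and Sandon (2020) and Abbe and Boix-Adserà (2022) compare noisy gradient descent with a trajectory that receives no signal. Their bounds depend on correlations within a family of targets, and are at most polynomial for targets of fixed degree. We reach exponential times by showing that the noise also erases the information already acquired.
- **Entropic barriers.** The competition between entropy and a cubic signal is familiar from tensor PCA (Ben Arous et al., 2020). Here it must be established without an explicit formula for the loss.
- **Gaussian equivalence.** Typical projections of high-dimensional vectors are nearly Gaussian (Sudakov, 1978; Bobkov et al., 2020), and deep random features behave like noisy linear ones (Schröder et al., 2023). We need a version that covers gradients, applies to trained weights, and is accurate beyond first order at exponentially small probabilities.

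## 3 A phase-coherence theory for FNO

Section 3.1 defines the model. Section 3.2 states the lower bounds, and Section 3.3 gives an initialization that avoids them. The theorems are proved in Appendices A–C.

### 3.1 Problem setting

**Data.** The grid is $\mathbb T=(\mathbb Z/n\mathbb Z)^M$, with $N=n^M$ points. A hat denotes the unitary discrete Fourier transform, and $|\cdot|$ is the Euclidean or Frobenius norm. A *multiplier* $\Theta$ acts by $\widehat{\Theta X}(k)=\Theta(k)\hat X(k)$, where $\Theta(-k)=\overline{\Theta(k)}$.

The input is $u=Az$. Here $z$ is standard Gaussian white noise with a fixed number of channels, and $A$ is a multiplier bounded uniformly in $k$ and $N$. An input of order one therefore spreads its variance over order $N$ modes. This describes a domain that is large compared with the correlation length.

Call a function *smooth* if it is $C^\infty$ and each derivative has polynomial growth. The target is a local operator
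$$
u\mapsto g(V(\cdot)),\qquad V(x)=(u(x+y))_{y\in Q},
$$
with a fixed finite stencil $Q$ and a smooth scalar function $g$. A fixed number of steps of an explicit finite-difference scheme with smooth nonlinearity has this form.

**Network.** Fix a depth $L\ge2$, widths $D_1,\dots,D_L$ and a Lipschitz activation $\phi$. Put $X^0=u$ and
$$
H^\ell=\Theta^\ell X^{\ell-1}+W^\ell X^{\ell-1}+b^\ell,\qquad X^\ell=\phi(H^\ell),\qquad f(x)=h_\vartheta(H^L(x)). \tag{1}
$$
The multipliers $\Theta^\ell$ are supported on a symmetric set of modes $\mathcal K\ni0$. The DC modules $W^\ell$ are optional for $1<\ell<L$ and **absent for $\ell=1,L$**. The head $h_\vartheta(y)$ is smooth in $(\vartheta,y)$. It may be linear, or a smooth activation followed by a projection network. Thus (1) includes the simplified FNO with a smooth head, with a linear lifting absorbed into $\Theta^1$.

Write $w$ for all parameters and set $Y_w=(H^L,V)$. The risk is
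$$
\mathcal R(w)=\mathbb E\,r(\vartheta,Y_w(0)),\qquad r(\vartheta,H,V)=|h_\vartheta(H)-g(V)|^2 .
$$
We compare it with the best risk of a one-layer FNO,
$$
\mathcal R_1^*=\inf_{\Theta,b,\vartheta}\mathbb E\,\big|h_\vartheta\big((\Theta u)(0)+b\big)-g(V(0))\big|^2 ,
$$
where $\Theta$ is supported on $\mathcal K$ and has $D_L$ output channels.

**Training.** Fix relative learning rates $\lambda_\ell>0$, and give the parameters the Euclidean norm
$$
\|w\|^2=|\vartheta|^2+\sum_\ell\lambda_\ell^{-1}\Big(|b^\ell|^2+|W^\ell|^2+|\Theta^\ell(0)|^2+\frac1N\sum_{k\ne0}|\Theta^\ell(k)|^2\Big). \tag{2}
$$
Gradients and standard Gaussian vectors refer to this norm. Each nonzero mode thus has its learning rate multiplied by order $N$, which compensates for its $1/N$ share of the risk.

Let $\mathcal W$ be the set on which every block $\Theta^\ell(k),W^\ell,b^\ell,\vartheta$ has Frobenius norm at most a fixed $B$. Let $\mathsf P$ be the projection onto $\mathcal W$. We study noisy gradient descent with blockwise clipping:
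$$
w_{t+1}=\mathsf P\Big[w_t-\mathsf P\big(\eta\nabla\mathcal R(w_t)+\eta e_t\big)+\sqrt{2\eta T/N}\,\xi_t\Big]. \tag{3}
$$
The step size $\eta$ and the temperature $T$ lie in $(0,1]$. The vector $\xi_t$ is a fresh standard Gaussian, so each nonzero mode receives noise of order $\sqrt{\eta T}$. The gradient error $e_t$ may depend arbitrarily on the past. For activations such as ReLU, gradients are defined by backpropagation with a fixed bounded version of $\phi'$.

Constants $c,C>0$ may depend on the dimension $M$, the depth and widths, $\phi,h,g,Q,B$, the $\lambda_\ell$ and the bound on $A$. Unless stated otherwise, they do not depend on $N,\mathcal K,w,\eta,T$.

### 3.2 Expressivity and trainability of FNO

Let $\Omega$ be the group of phase functions $\omega=(\omega_k)$ with $|\omega_k|=1$ and $\omega_{-k}=\bar\omega_k$, and with $\omega_k=1$ whenever $k=-k$. It carries the Haar probability measure and the distance
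$$
d(\omega,\omega')^2=\frac1N\sum_k|\omega_k-\omega_k'|^2 .
$$
Let $U_\omega$ be the scalar multiplier with symbol $\omega$. Define $\omega w$ by replacing $\Theta^1$ with $\Theta^1U_\omega^{-1}$ and $\Theta^L$ with $U_\omega\Theta^L$. This action is a linear isometry and commutes with $\mathsf P$. Directly from (1),
$$
Y_{\omega w}(z)=U_\omega Y_w(U_\omega^{-1}z),\qquad 
\partial_{\omega v}H^L_{\omega w}(z)=U_\omega\,\partial_vH_w^L(U_\omega^{-1}z), \tag{4}
$$
where $\partial_v$ is the derivative in the parameter direction $v$. Moreover, $U_\omega^{-1}z$ has the same law as $z$.

A law on $\mathcal W$ is *incoherent* if it is invariant under $\Omega$. The Gaussian initialization of Koshizuka et al., projected onto $\mathcal W$, is incoherent for all weight and bias variances. So is an initialization by independent Haar-unitary matrices.

**Definition 3.1 (Gaussian model).** Let $G$ be a Gaussian vector with the same mean $\mu$ and covariance as $Y_w(0)$. For a smooth function $\psi$, put
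$$
\psi^{\rm lin}(y)=\mathbb E\psi(G)+\mathbb E\nabla\psi(G)\cdot(y-\mu).
$$
Set $\bar{\mathcal R}(w)=\mathbb E\,r(\vartheta,G)$. Define the vector $\bar\nabla(w)$ by
$$
\langle\bar\nabla(w),v\rangle=\mathbb E\big[(\nabla_Hr)^{\rm lin}(Y_w(0))\cdot\partial_vH^L(0)+(\nabla_\vartheta r)^{\rm lin}(Y_w(0))\cdot v_\vartheta\big].
$$
Without the superscripts, this is the formula for $\nabla\mathcal R(w)$. We call $w$ *$\epsilon$-Gaussian* if
$$
|\mathcal R(w)-\bar{\mathcal R}(w)|\le\epsilon\qquad\text{and}\qquad\|\nabla\mathcal R(w)-\bar\nabla(w)\|\le\epsilon .
$$

**Lemma 3.2 (The Gaussian model is symmetric and shallow).** We have
$$
\bar{\mathcal R}(\omega w)=\bar{\mathcal R}(w),\qquad\bar\nabla(\omega w)=\omega\bar\nabla(w),\qquad\bar{\mathcal R}(w)\ge\mathcal R_1^*.
$$

*Proof.* The map $U_\omega$ is orthogonal, fixes constants and commutes with translations. It therefore preserves the one-site means and covariances of jointly stationary fields. Both $\bar{\mathcal R}(w)$ and $\langle\bar\nabla(w),v\rangle$ depend on the fields only through these quantities, so (4) gives the two identities.

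Project $H^L$ orthogonally onto the affine functions of $u$. By stationarity the projection acts mode by mode. Hence $H^L=\Theta u+\mu+H^\perp$, where $\Theta$ is supported on $\mathcal K$ and $H^\perp$ is uncorrelated with $u$. So $G$ has the law of $((\Theta u)(0)+b,V(0))$ for a Gaussian vector $b$ independent of $u$. Conditioning on $b$ gives the inequality. ∎

**Theorem 3.3 (Expressivity).** Let $\delta>0$ be sufficiently small, let $N\ge N_0(\delta)$, and put $\epsilon=\delta/\log(1/\delta)$. For every $w\in\mathcal W$ there is a closed set $\Omega_w$ of Haar measure at least $1/2$ such that
$$
d(\omega,\Omega_w)\le\delta\quad\Longrightarrow\quad\omega w\text{ is }\epsilon\text{-Gaussian}. \tag{5}
$$
In particular, $\mathcal R(\omega w)\ge\mathcal R_1^*-\epsilon$ outside a set of phases of measure at most $2e^{-c\delta^2N}$.

If $h$ and $g$ are polynomials, the same holds for all $\delta$ and $N$ with $\epsilon=C(\delta^2+N^{-1/4})$.

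The essential point is that $\epsilon$ is much smaller than $\delta$. A Lipschitz concentration bound would give only $\epsilon=O(\delta)$. The gain arises because a nonlinear translation-invariant interaction couples at least three frequencies. A small amount of coherence therefore produces too weak a force to sustain itself against the noise.

**Theorem 3.4 (Trainability).**

**(a)** For every $\varepsilon>0$ and $T\in(0,1]$ there are $c_0>0$ and $N_0$ with the following property. Let $N\ge N_0$, let $\eta\in(0,1]$, and suppose that $\|e_t\|\le c_0$ for all $t$. Let the law of $w_0$ be incoherent, or have a density of $L^2$ norm at most $e^{c_0N}$ with respect to an incoherent law. Then, with probability at least $1-e^{-c_0N}$, every iterate up to time $e^{c_0N}$ is $\varepsilon$-Gaussian. In particular,
$$
\mathcal R(w_t)\ge\mathcal R_1^*-\varepsilon\qquad\text{for all }t\le e^{c_0N}.
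$$

**(b)** Let $h$ and $g$ be polynomials, let $w_0$ be incoherent, and let $e_t=0$. For large $N$, any $\eta\in(0,1]$ and any $T\in[N^{-1/9},1]$, with probability at least $1-e^{-cN^{3/4}}$,
$$
\mathcal R(w_t)\ge\mathcal R_1^*-CN^{-1/4}\qquad\text{for all }t\le e^{cN^{3/4}}.
$$

The theorem uses no infinite-width limit and no gradient independence assumption. The network is free to learn its linear response and its head. The nonlinearities inside the Fourier stack act only as noise. Part (b) shows that a polynomially small temperature already causes this failure.

### 3.3 Initialization requirements for efficient training

By Theorem 3.4, an efficient initialization must break the phase symmetry by a definite amount. For example, suppose that $\Theta^1(k)$ and $\Theta^L(k)$ are Gaussian, with a fixed positive variance and with means $J^1,J^L$ that do not depend on $k$. The density with respect to the centered law has $L^2$ norm at most $\exp(CN(|J^1|^2+|J^L|^2))$. A sufficiently weak pointwise component therefore does not help.

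A fully coherent start does help. Retain all modes, omit the $W^\ell$, take hidden widths $D$, and use the identity head with $D_L=1$. The *local initialization* with variances $\sigma^2,\sigma_b^2>0$ is the projection onto $\mathcal W$ of
$$
(\Theta^1u)(x)=J^1V(x),\qquad \Theta^\ell(k)=J^\ell\quad(\ell\ge2,\text{ all }k).
$$
The entries of $J^1$, of $J^\ell$ for $\ell\ge2$, and of the biases are independent centered Gaussians with variances $\sigma^2$, $\sigma^2/D$ and $\sigma_b^2$, respectively. Every layer after the first thus starts as a DC module.

**Theorem 3.5 (Coherent initialization).** Suppose that $\phi$ is not affine and that the law $\nu$ of $V(0)$ does not depend on $N$. For every $L\ge2$ and $\varepsilon>0$ there are $D,B,(\lambda_\ell),\eta,T>0$ and $t_0$, all independent of $N$, such that (3), with $e_t=0$ and the local initialization, satisfies
$$
\mathbb P\big(\mathcal R(w_{t_0})\le\varepsilon\big)\ge1-\varepsilon .
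$$

**Corollary 3.6 (Signal propagation does not determine trainability).** In this setting, suppose that the squared $L^2(\nu)$ distance $\Delta$ from $g$ to the affine functions is positive. Let $w_0$ be the local initialization, and let $w_0'=\omega w_0$ for an independent Haar phase $\omega$.

1. The two networks have the same joint law of hidden fields $(H^1,\dots,H^{L-1})$, the same law of input–output Jacobian singular values, and the same tangent-kernel spectrum.
2. From $w_0$, the risk is at most $\varepsilon$ after $t_0$ steps, with probability at least $1-\varepsilon$.
3. From $w_0'$, with the same hyperparameters and large $N$, the risk stays above $\Delta-\varepsilon$ for $e^{c_0N}$ steps, with probability at least $1-e^{-c_0N}$.

*Proof.* The hidden fields of $w_0'$ at $z$ equal those of $w_0$ at $U_\omega^{-1}z$. By (4), the input–output Jacobians at these inputs are orthogonally conjugate. The maps $v\mapsto\partial_vf$ from parameter space into $L^2$ are orthogonally equivalent. This proves item 1, and item 2 is Theorem 3.5.

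Since $u$ is Gaussian, the best affine predictor of $g(V(0))$ from $u$ depends only on $V(0)$. Thus $\mathcal R_1^*=\Delta$. The law of $w_0'$ is incoherent, so Theorem 3.4 gives item 3. ∎

## 4 Examples

In both examples the input is scalar white noise.

**Burgers' equation.** One explicit time step has the form
$$
u(x)+a\big(u(x+1)-2u(x)+u(x-1)\big)-b\big(u(x+1)^2-u(x-1)^2\big).
$$
With an affine head, $\mathcal R_1^*\ge4b^2$, which is the entire variance of the advection term. By Theorem 3.4, a simplified FNO of any fixed depth and width removes essentially none of this error for exponentially many steps.

**A target that needs two layers, whatever the head.** Let $\phi=\tanh$ and
$$
g(V(x))=|Q|^{-1/2}\sum_{y\in Q}\phi(u(x+y)).
$$
A two-layer FNO with one channel, all modes and the identity head represents this target exactly.

The output of a one-layer FNO at a site depends on at most $D_L$ linear forms of $u$. Let $P$ project onto their span, and let $a_s$ be the normalized Hermite coefficients of $\phi$. For $s\ge2$, conditioning on these forms reduces the variance of the degree-$s$ part of the target from $a_s^2$ to
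$$
\frac{a_s^2}{|Q|}\sum_{y,y'\in Q}(P_{yy'})^s\le a_s^2\frac{D_L}{|Q|}.
$$
Hence $\mathcal R_1^*\ge(1-D_L/|Q|)\sum_{s\ge2}a_s^2$ for every head. If $|Q|\ge2D_L$, about half or more of the nonlinear variance remains unlearned for exponentially long.

## 5 Conclusion

For the simplified FNO, neither the edge of chaos nor any condition on the Jacobian or tangent-kernel spectrum guarantees that depth can be used. The phases of the spectral weights are a separate requirement. Changing them alone can turn a constant training time into an exponential one.

The lower bound has limits. It concerns Gaussian inputs with many active modes, bounded weights, injected noise, and population gradients up to a small error. It does not cover noiseless descent or small-batch SGD. Its constants depend on depth and width, and we make no numerical claim about current benchmarks. It also does not apply to the original FNO, whose first and last DC modules break the symmetry.

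The positive result uses small learning rates in the hidden layers. Finding the exact amount of coherence needed at a given temperature remains open.

## References

- E. Abbe and E. Boix-Adserà. On the non-universality of deep learning: quantifying the cost of symmetry. NeurIPS, 2022.
- E. Abbe and C. Sandon. On the universality of deep learning. NeurIPS, 2020.
- F. Avram and M. Taqqu. Noncentral limit theorems and Appell polynomials. *Ann. Probab.*, 1987.
- A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.
- G. Ben Arous, R. Gheissari and A. Jagannath. Algorithmic thresholds for tensor PCA. *Ann. Probab.*, 2020.
- S. Bobkov, G. Chistyakov and F. Götze. Normal approximation for weighted sums under a second-order correlation condition. *Ann. Probab.*, 2020.
- A. Caesar. Finite-width shift of the edge of chaos in deep neural networks. arXiv:2611.06582, 2026.
- N. Chandramoorthy, D. Sanz-Alonso and N. Waniorek. From spectral methods to sample complexity bounds for Fourier neural operators. arXiv:2607.00320, 2026.
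- P. Cisneros-Velarde, B. Shrimali and A. Banerjee. Optimization for neural operators can benefit from width. arXiv:2502.00705, 2025.
- T. Koshizuka, M. Fujisawa, Y. Tanaka and I. Sato. Understanding the expressivity and trainability of Fourier neural operator: a mean-field perspective. NeurIPS, 2024. arXiv:2310.06379.
- N. Kovachki, S. Lanthaler and S. Mishra. On universal approximation and error bounds for Fourier neural operators. *JMLR*, 2021.
- M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
- Z. Li et al. Fourier neural operator for parametric partial differential equations. ICLR, 2021.
- A. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. ICML, 2004.
- M. Nguyen and N. Mücke. Optimal convergence rates for neural operators. arXiv:2412.17518, 2024.
- J. Pennington, S. Schoenholz and S. Ganguli. Resurrecting the sigmoid in deep learning through dynamical isometry. NeurIPS, 2017.
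- B. Poole et al. Exponential expressivity in deep neural networks through transient chaos. NeurIPS, 2016.
- S. Schoenholz et al. Deep information propagation. ICLR, 2017.
- D. Schröder, H. Cui, D. Dmitriev and B. Loureiro. Deterministic equivalent and error universality of deep random features learning. ICML, 2023.
- V. Sudakov. Typical distributions of linear functionals in finite-dimensional spaces of high dimension. *Soviet Math. Dokl.*, 1978.
- A. Tran et al. Factorized Fourier neural operators. ICLR, 2023.
- L. Xiao, J. Pennington and S. Schoenholz. Disentangling trainability and generalization in deep neural networks. ICML, 2020.

## A Proof of Theorem 3.3

We use three standard facts (Ledoux, 2001).

- The Gaussian Poincaré inequality is $\operatorname{Var}F(z)\le\mathbb E|\nabla F(z)|^2$.
- A centered $\Lambda$-Lipschitz function of $z$ has sub-Gaussian norm at most $C\Lambda$.
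- On the product of circles $\Omega$, every set $\Omega_0$ of measure at least $1/2$ satisfies

$$
\mathrm{Haar}\{\omega:d(\omega,\Omega_0)>\delta\}\le2e^{-c\delta^2N}. \tag{6}
$$

A *stationary field* is a square-integrable function of $z$ that commutes with translations. We identify it with its value at $0$ and write
$$
\langle X,X'\rangle=\mathbb E\,X(0)\cdot X'(0)=\frac1N\sum_k\mathbb E\,\overline{\hat X(k)}\cdot\hat X'(k).
$$
The associated norm is $\|\cdot\|_2$, and each $U_\omega$ is unitary for it.

Fix $w$, write $Y=Y_w$, and let $G$ be as in Definition 3.1. Let $\Pi$ be the orthogonal projection onto the span of the constant $1$, the coordinates $Y_i$, and all fields $\partial_vH_i^L$. Its rank is at most $CN$. For a scalar function $\psi$, define
$$
Z_\psi(\omega)=U_\omega^{-1}\psi(U_\omega Y).
$$
By Lemma A.1 below, $y=(U_\omega Y)(0)$ is $C$-Lipschitz in $z$ and has bounded mean. Fix $a>0$ so small that $\mathbb Ee^{8a|y|^2}\le C$ and $\mathbb Ee^{8a|G|^2}\le C$, uniformly in $w$ and $\omega$.

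**Proof of the theorem.** Let $\psi=\varphi-\varphi^{\rm lin}$, where $\varphi$ ranges over $r$ and the coordinates of $\nabla_Hr$ and $\nabla_\vartheta r$. These finitely many functions satisfy $\psi^{\rm lin}=0$, and their smoothness bounds are uniform over $\mathcal W$.

By (4), $\mathcal R(\omega w)-\bar{\mathcal R}(\omega w)=\langle Z_\psi(\omega),1\rangle$ for the choice $\varphi=r$. Likewise, $\langle\nabla\mathcal R(\omega w)-\bar\nabla(\omega w),\omega v\rangle$ is a finite sum of terms
$$
\langle Z_\psi(\omega),\partial_vH_i^L\rangle\qquad\text{and}\qquad\langle Z_\psi(\omega),1\rangle\,v_{\vartheta,j}.
$$
Lemma A.1 gives $\|\partial_vH^L\|_2\le C\|v\|$. Hence $\omega w$ is $\epsilon$-Gaussian as soon as $\epsilon\ge C\max_\psi\|\Pi Z_\psi(\omega)\|_2$. For polynomial $h$ and $g$, Lemma A.3 now proves (5).

In general, $\psi e^{-a|y|^2}$ lies in a bounded subset of the Schwartz space. Its expansion in the Hermite functions with weight $e^{-a|y|^2}$ converges faster than any power of the degree, in every Schwartz seminorm. Truncation at degree $p$ gives a polynomial $\pi_p$, with coefficients at most $e^{Cp^2}$, such that
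$$
|\psi-\pi_p|+|\nabla(\psi-\pi_p)|\le Cp^{-6}e^{a|y|^2}.
$$
Subtracting $\pi_p^{\rm lin}$ preserves these bounds, so we may assume $\pi_p^{\rm lin}=0$.

Take $p=\lceil\log^{1/3}(1/\delta)\rceil$, and choose $q\ge p$ with $q^{-6}\le\delta^2$. Let $\Omega_w$ be the set given by Lemma A.3 for degree $q$. If $\omega'\in\Omega_w$ and $d(\omega,\omega')\le\delta$, write
$$
Z_\psi(\omega)=Z_{\pi_p}(\omega)+\big[Z_{\psi-\pi_p}(\omega)-Z_{\psi-\pi_p}(\omega')\big]+Z_{\pi_q-\pi_p}(\omega')+Z_{\psi-\pi_q}(\omega').
$$
Apply Lemma A.3 to the first and third terms, and Lemma A.4 to the other two. This gives
$$
\|\Pi Z_\psi(\omega)\|_2\le e^{Cp^2}\delta^2+Cp^{-6}\delta+C_qN^{-1/4}+C\delta^2 .
$$
As $\delta\to0$ we have $e^{Cp^2}=\delta^{-o(1)}$, and $p^{-6}\le\log^{-2}(1/\delta)$. For $N\ge N_0(\delta)$, the right side is therefore $O(\delta/\log^2(1/\delta))$. This proves (5) for small $\delta$. The measure bound follows from (6) and Lemma 3.2. ∎

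**Lemma A.1.** Let $w,w'\in\mathcal W$. The fields $H^\ell,X^\ell,Y$ are $C$-Lipschitz functions of $z$, for the Euclidean norms on the whole grid, and have $\|\cdot\|_2\le C$. Moreover,
$$
\|\partial_vH^\ell\|_2\le C\|v\|,\qquad\|H_w^\ell-H_{w'}^\ell\|_2\le C\|w-w'\|.
$$

*Proof.* The first statement follows by induction, because the multipliers have bounded operator norm and $\phi$ is Lipschitz.

Let $X$ be any $C$-Lipschitz stationary field. For $k\neq0$, the coefficient $\widehat{\psi(X)}(k)$ has mean zero. The Poincaré inequality gives
$$
\mathbb E|\widehat{\psi(X)}(k)|^2\le\frac CN\sum_x\mathbb E|\nabla\psi(X(x))|^2=C\,\mathbb E|\nabla\psi(X(0))|^2 . \tag{7}
$$
In particular, $\mathbb E|\hat X^\ell(k)|^2\le C$ for $k\ne0$, while $\mathbb E|\hat X^\ell(0)|^2\le CN$. Thus every multiplier $\Xi$ satisfies
$$
\|\Xi X^\ell\|_2^2\le C\Big(|\Xi(0)|^2+\frac1N\sum_{k\ne0}|\Xi(k)|^2\Big). \tag{8}
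$$
Differentiating (1) now gives $\|\partial_vH^{\ell+1}\|_2\le C\|v\|+C\|\partial_vH^\ell\|_2$. Differences obey the same recursion. ∎

The next lemma is the source of the second-order gain. For $s\ge2$, let
$$
\mathcal Z_s=\{\mathbf k=(k_0,\dots,k_s):k_0+\dots+k_s=0\},\qquad
\mathbf v(a_0,\dots,a_s)=N^{-s/2}\Big(\prod_{j=0}^sa_j(k_j)\Big)_{\mathbf k\in\mathcal Z_s}.
$$

**Lemma A.2.** Let $\mathcal T$ be a linear map from $\ell^2(\mathcal Z_s)$ to a Hilbert space, with norm at most $1$ and rank at most $CN$. There is a continuous $\zeta:\Omega\to[0,\infty)$, with Haar mean at most $C_sN^{-1/4}$, such that for all $\omega,\omega'$,
$$
\|\mathcal T\mathbf v(\omega,\dots,\omega)\|\le\zeta(\omega')+s^2d(\omega,\omega')^2 .
$$

*Proof.* Put $\Delta=\omega-\omega'$. Telescoping twice gives
$$
\Big|\prod_j\omega_{k_j}-\prod_j\omega'_{k_j}-\sum_i\Delta_{k_i}\prod_{j\ne i}\omega'_{k_j}\Big|\le\sum_{i<j}|\Delta_{k_i}||\Delta_{k_j}| .
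$$
Since $s+1\ge3$, any two coordinates of a uniform element of $\mathcal Z_s$ are independent and uniform. This remainder therefore contributes at most $\binom{s+1}2d(\omega,\omega')^2$ to the norm.

In each of the other terms, all slots but one contain $\omega'$, and the remaining slot contains a function bounded by $2$. Let $\zeta(\omega')$ be the sum of the suprema of their norms over that function. By symmetry of the slots, it suffices to prove that, for Haar $\omega$,
$$
\mathbb E\sup_{\|a_0\|_\infty\le1}\|\mathcal T\mathbf v(a_0,\omega,\dots,\omega)\|^2\le C_sN^{-1/2}. \tag{9}
$$

Call $\mathbf k$ *generic* if the $2s$ frequencies $\pm k_1,\dots,\pm k_s$ are distinct. The other tuples form a fraction at most $C_s/N$ of $\mathcal Z_s$. Deleting them changes the norm by at most $C_sN^{-1/2}$, so we restrict all sums to generic tuples.

Let $S=\mathcal T^*\mathcal T$. Then $\operatorname{tr}S\le CN$ and $\|S\|_{\rm HS}^2\le CN$. Put $\omega^{\mathbf k}=\prod_{j\ge1}\omega_{k_j}$ and
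$$
\Gamma_{kk'}=\sum_{\mathbf k:\,k_0=k}\ \sum_{\mathbf k':\,k_0'=k'}S_{\mathbf k\mathbf k'}\,\overline{\omega^{\mathbf k}}\,\omega^{\mathbf k'} .
$$
The supremum in (9) is at most $N^{-s}\sum_{k,k'}|\Gamma_{kk'}|$.

*Diagonal terms.* We have $\Gamma_{kk}\ge0$. Two generic tuples give the same character $\omega^{\mathbf k}$ only if their last $s$ entries agree up to permutation. Since $2|S_{\mathbf k\mathbf k'}|\le S_{\mathbf k\mathbf k}+S_{\mathbf k'\mathbf k'}$, we obtain $\sum_k\mathbb E\Gamma_{kk}\le s!\operatorname{tr}S\le C_sN$.

*Off-diagonal terms.* Fix $k\ne k'$. We claim that at most $C_sN^{s-2}$ pairs in $\Gamma_{kk'}$ share a given character $\overline{\omega^{\mathbf k}}\omega^{\mathbf k'}$.

Let $I=\{k_1,\dots,k_s\}$ and $I'=\{k_1',\dots,k_s'\}$. Only common elements cancel in the character. So the character leaves at most $C_s$ choices for $I\setminus I'$ and $I'\setminus I$. The two sets have different sums, so $|I\cap I'|\le s-1$. The sum of $I\cap I'$ is determined by $k$ and $I\setminus I'$. This leaves at most $N^{s-2}$ choices for the intersection and proves the claim.

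Orthogonality of characters and the Cauchy–Schwarz inequality now give
$$
\sum_{k\ne k'}\mathbb E|\Gamma_{kk'}|^2\le C_sN^{s-2}\|S\|_{\rm HS}^2\le C_sN^{s-1}.
$$
Hence $\sum_{k\ne k'}\mathbb E|\Gamma_{kk'}|\le C_sN^{(s+1)/2}$. Multiplying the diagonal and off-diagonal bounds by $N^{-s}$ proves (9). ∎

**Lemma A.3.** For each $q\ge2$ there is a closed set $\Omega_w$ of measure at least $1/2$ with the following property. Let $2\le p\le q$. Let $\pi$ be a polynomial of degree at most $p$, with coefficients bounded by $1$ and $\pi^{\rm lin}=0$. Then, for all $\omega$,
$$
\|\Pi Z_\pi(\omega)\|_2\le e^{Cp^2}d(\omega,\Omega_w)^2+C_qN^{-1/4}.
$$

*Proof.* We use Appell polynomials, the non-Gaussian analogue of Wick products (Avram and Taqqu, 1987). For a sub-Gaussian vector $y$ they are defined by
$$
\frac{e^{\lambda\cdot y}}{\mathbb Ee^{\lambda\cdot y}}=\sum_\alpha\frac{\lambda^\alpha}{\alpha!}\,{:}y^\alpha{:}\,.
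$$
This generating function shows that the products are multilinear in their factors, are centered for $\alpha\ne0$, and differentiate like monomials. It also gives
$$
\pi(y)=\sum_\alpha\frac{\mathbb E\,\partial^\alpha\pi(y)}{\alpha!}\,{:}y^\alpha{:}\,,\qquad
\mathbb E\big[y_i\,{:}y^\alpha{:}\big]=\kappa_{\alpha+e_i}(y)\quad(\alpha\ne0), \tag{10}
$$
where $\kappa$ denotes a joint cumulant.

As a Lipschitz image of $z$, the whole vector $Y$ satisfies a Poincaré inequality with constant $C$. Derivatives of Appell products are again Appell products, and these are centered until they become constant. Applying the inequality $s$ times gives, for every tensor $R$,
$$
\mathbb E\Big|\sum R_{j_1\dots j_s}\,{:}Y_{j_1}\cdots Y_{j_s}{:}\Big|^2\le C^s(s!)^2|R|^2 . \tag{11}
$$
Here the indices run over sites and channels. By unitarity, (11) also holds in the Fourier basis.

Let $\alpha$ have degree $s\ge2$ and channels $i_1,\dots,i_s$. Put $X_\alpha(\omega)=U_\omega^{-1}\,{:}(U_\omega Y)^\alpha{:}$. Multilinearity gives
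$$
X_\alpha(\omega)(0)=N^{-s/2}\sum_{\mathbf k\in\mathcal Z_s}\omega_{k_0}\cdots\omega_{k_s}\,{:}\hat Y_{i_1}(k_1)\cdots\hat Y_{i_s}(k_s){:}\,.
$$
By (11), $\Pi X_\alpha(\omega)=C^ss!\,\mathcal T_\alpha\mathbf v(\omega,\dots,\omega)$ for a map $\mathcal T_\alpha$ as in Lemma A.2. Let $\zeta_\alpha$ be the corresponding function. Let $\Omega_w$ be the set on which $\sum_{2\le|\alpha|\le q}\zeta_\alpha$ is at most twice its mean. It is closed and has measure at least $1/2$, and
$$
\varrho:=\max_{2\le|\alpha|\le p}\|\Pi X_\alpha(\omega)\|_2\le e^{Cp^2}d(\omega,\Omega_w)^2+C_qN^{-1/4}.
$$

It remains to prove $\|\Pi Z_\pi(\omega)\|_2\le e^{Cp^2}\varrho$. Let $y=(U_\omega Y)(0)$. Its sub-Gaussian moments give $\|Z_\pi(\omega)\|_2\le e^{Cp^2}$, so we may assume $\varrho\le1$. They also bound every coefficient in (10) by $e^{Cp^2}$. This handles the terms with $|\alpha|\ge2$.

For the remaining terms, recall that $Y_i$ lies in the range of $\Pi$. For $2\le|\alpha|\le p$, (10) gives
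$$
|\kappa_{\alpha+e_i}(y)|=|\langle Y_i,X_\alpha(\omega)\rangle|\le C\varrho .
$$
The first two cumulants of $y$ equal those of $G$. By the moment–cumulant formula, the moments of $y$ and $G$ up to order $p$ differ by at most $e^{Cp^2}\varrho$. Since $\pi^{\rm lin}=0$, it follows that
$$
|\mathbb E\pi(y)|+|\mathbb E\nabla\pi(y)|\le e^{Cp^2}\varrho .
$$
These are the coefficients with $|\alpha|\le1$ in (10). ∎

**Lemma A.4.** If $|\psi|+|\nabla\psi|\le\gamma e^{a|y|^2}$, then
$$
\|Z_\psi(\omega)\|_2\le C\gamma,\qquad\|Z_\psi(\omega)-Z_\psi(\omega')\|_2\le C\gamma\,d(\omega,\omega').
$$

*Proof.* The first bound follows from the choice of $a$. For the second, (7) and $\omega_0=\omega_0'$ give
$$
\|(U_\omega^{-1}-U_{\omega'}^{-1})\psi(U_\omega Y)\|_2\le C\gamma\,d(\omega,\omega').
$$
Let $y=(U_\omega Y)(0)$ and $y'=(U_{\omega'}Y)(0)$. The convolution kernel of $U_\omega-U_{\omega'}$ has Euclidean norm $d(\omega,\omega')$ and sum zero. Hence $y-y'$ is centered and $Cd(\omega,\omega')$-Lipschitz in $z$, so its $L^4$ norm is at most $Cd(\omega,\omega')$. Finally,
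$$
|\psi(y)-\psi(y')|\le\gamma\big(e^{a|y|^2}+e^{a|y'|^2}\big)|y-y'| ,
$$
and Hölder's inequality completes the proof. ∎

## B Proof of Theorem 3.4

Define the *reference chain* by
$$
w_{t+1}=\mathsf P\big[\Psi(w_t)+\sqrt{2\eta T/N}\,\xi_t\big],\qquad\Psi(w)=w-\mathsf P(\eta\bar\nabla(w)).
$$
By Lemma 3.2, its transition kernel commutes with the action of $\Omega$.

**Proof of the theorem.** Let $(\delta,\epsilon)$ be a pair for which (5) holds, with $\delta\le1/2$. Assume that $\|e_t\|\le\epsilon$ and, for now, that $w_0$ is incoherent. Let $m\le C\log(1/\delta)/(\eta T)$ be given by Lemma B.1 below.

*Step 1: the reference chain.* Start it at any point of $\mathcal W$. By Lemma B.1, its state after $m$ steps is $\omega\tilde w$, with $\omega$ close to a Haar phase $\omega'$ that is independent of $\tilde w$. This state is $\epsilon$-Gaussian if $d(\omega,\omega')\le\delta/2$ and $d(\omega',\Omega_{\tilde w})\le\delta/2$. By (6), it fails to be $\epsilon$-Gaussian with probability at most
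$$
3e^{-c\delta^2N}. \tag{12}
$$
If the chain starts from an incoherent law, its law stays incoherent. Then (12) holds at every time, by (5) and (6).

*Step 2: change of measure on one window.* Let $t_*$ be the first time at which the true iterate is not $\epsilon$-Gaussian. Let $w'$ follow (3) up to time $t_*$ and the reference update afterwards. Since $\mathsf P$ is $1$-Lipschitz,
$$
w_{s+1}'=\mathsf P\big[\Psi(w_s')+\sqrt{2\eta T/N}\,(\xi_s+\beta_s)\big],\qquad\|\beta_s\|^2\le2\eta\epsilon^2N/T ,
$$
where $\beta_s$ is determined before $\xi_s$ is drawn.

Fix $t$. With sums over $\max(t-m,0)\le s<t$, put
$$
\mathcal E=\exp\Big(-\sum_s\langle\beta_s,\xi_s\rangle-\frac12\sum_s\|\beta_s\|^2\Big).
$$
Under the probability measure $\mathcal E\,d\mathbb P$, the past before this window keeps its law. Within the window, the vectors $\xi_s+\beta_s$ are fresh standard Gaussians, so $w'$ is the reference chain.

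Let $F$ be the event that $w_t'$ is not $\epsilon$-Gaussian. Step 1 bounds $\mathbb E[\mathcal E1_F]$ by (12), both for $t\ge m$ and for $t<m$. Successive conditioning gives $\mathbb E\,\mathcal E^{-1}\le\exp(2m\eta\epsilon^2N/T)$. By the Cauchy–Schwarz inequality,
$$
\mathbb P(t_*=t)\le\mathbb P(F)\le\big(\mathbb E[\mathcal E1_F]\,\mathbb E\,\mathcal E^{-1}\big)^{1/2}
\le2\exp\Big(-c\delta^2N+\frac{C\epsilon^2N\log(1/\delta)}{T^2}\Big). \tag{13}
$$
This bound depends on neither $t$ nor $\eta$.

*Step 3: choice of parameters.* For (a), take $\epsilon=\delta/\log(1/\delta)$. Choose $\delta$ so small that $\epsilon\le\varepsilon$ and the exponent in (13) is at most $-c\delta^2N/2$. A union bound gives
$$
\mathbb P\big(t_*\le e^{c\delta^2N/4}\big)\le4e^{-c\delta^2N/4}.
$$
If the initial law has a density of $L^2$ norm at most $e^{c_0N}$, the Cauchy–Schwarz inequality replaces the right side by $2e^{c_0N-c\delta^2N/8}$. Taking $c_0\le\epsilon$ small enough proves (a). The risk bound follows from Lemma 3.2.

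For (b), take $\delta=N^{-1/8}$ and $\epsilon=CN^{-1/4}$. The exponent in (13) is at most $-cN^{3/4}+CN^{13/18}\log N$. Since $13/18<3/4$, the same union bound applies. ∎

**Lemma B.1 (Noise randomizes the phases).** For $\delta\le1/2$ there is an integer $m\le C\log(1/\delta)/(\eta T)$ with the following property. From any starting point in $\mathcal W$, the state of the reference chain after $m$ steps can be realized as $\omega\tilde w$, together with a Haar phase $\omega'$ independent of $\tilde w$, so that
$$
\mathbb P\big(d(\omega,\omega')>\delta/2\big)\le2^{-\delta^2N/32}.
$$

*Proof.* Phases outside $\mathcal K$ do not act on the weights, so we take them uniform from the start. For each pair $\{k,-k\}\subset\mathcal K$ with $k\ne-k$, consider the block
$$
x=\big(\lambda_1^{-1/2}\,\overline{\Theta^1(k)},\ \lambda_L^{-1/2}\,\Theta^L(k)\big),
$$
of fixed real dimension $q\ge4$. The group acts on it by multiplication by $\omega_k$. Before the noise is added, $|x|\le R$ for a constant $R$. The noise has law $\mathcal N(0,\tau^2I_q)$ with $\tau^2=\eta T$.

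*Extracting a rotation from the noise.* Put $\theta_0=\min\{1,\tau/(R\sqrt q)\}$. For $|\theta|\le\theta_0$, the density of $\mathcal N(e^{i\theta}x,(1-1/q)\tau^2I)$, divided by that of $\mathcal N(x,\tau^2I)$, is everywhere at most
$$
(1-1/q)^{-q/2}\exp\Big(\frac{q\,|e^{i\theta}x-x|^2}{2\tau^2}\Big)\le2e^{1/2}<4 .
$$
The noise step can therefore be carried out by tossing a coin.

- With probability $1/4$, add noise of variance $(1-1/q)\tau^2$, and then rotate by an independent uniform angle in $[-\theta_0,\theta_0]$.
- Otherwise, use the residual Markov kernel.

The residual kernel commutes with rotations, because it is a normalized difference of two kernels that do.

Use independent coins for all blocks and steps, and condition on them. Every other operation, including $\Psi$ and $\mathsf P$, commutes with $\Omega$. We may thus move all the rotations to the end. The final state has the law of $\omega\tilde w$, where $\tilde w$ is produced without the rotations. Given the coins, the phases of the different pairs are independent of each other and of $\tilde w$. Each is a sum of independent uniform angles.

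*Mixing.* We have $|\sin x/x|\le(1+x^2/3)^{-1/2}$, and hence $|\sin x/x|^j\le6/(jx^2)$ for $j\ge2$. For $j\ge40/\theta_0^2$, the nonzero Fourier coefficients of a sum of $j$ angles therefore satisfy
$$
\sum_{l\ne0}\Big|\frac{\sin l\theta_0}{l\theta_0}\Big|^j\le\frac{2\pi^2}{j\theta_0^2}\le\frac12 .
$$
Such a sum has density at least half the uniform density. It can be drawn by a procedure that outputs an exactly uniform angle with probability $1/2$.

In $\lceil400/\theta_0^2\rceil$ steps, a block receives at least $40/\theta_0^2$ rotations with probability at least $1/2$. So its phase becomes uniform with probability at least $1/4$, independently across blocks and across such periods. After $C\log(1/\delta)$ periods, each block has failed in all of them with probability at most $\delta^2/100$. The total number of steps is at most $C\log(1/\delta)/(\eta T)$.

Define $\omega'$ by replacing the phases of the failed blocks with fresh uniform phases. Then $\omega'$ is Haar and independent of $\tilde w$. If $n_f$ blocks fail, $d(\omega,\omega')^2\le8n_f/N$. The variable $n_f$ is binomial with mean at most $\delta^2N/200$. The Chernoff bound $\mathbb P(n_f\ge b)\le2^{-b}$ holds for $b\ge6\,\mathbb En_f$. Taking $b=\delta^2N/32$ proves the lemma. ∎

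## C Proof of Theorem 3.5

**Proof of the theorem.** At the local initialization, before projection, $X^{L-1}(0)$ is the last hidden layer of an ordinary Gaussian network with input $V(0)$. By Lemma C.1 below, we can choose $D$ and then $B$ so that two things hold with probability at least $1-\varepsilon/2$:

- The initial projection changes nothing.
- Some pointwise last layer $w_*^L$, allowed by the constraints, gives risk at most $\varepsilon/4$.

Neither choice depends on $N$. Condition on such an initialization. Set $\lambda_L=1$ and $\lambda_\ell=\lambda\le1$ for $\ell<L$. We measure distances in the norm (2) with all $\lambda_\ell=1$, so that the constants below do not depend on $\lambda$.

First freeze the hidden layers and remove the noise, and call the iterates $w_t^\circ$. Write $\rho=H^L-g(V)$. For $k\ne0$, the gradient block of $\Theta^L(k)$ is $2\,\mathbb E[\hat\rho(k)\hat X^{L-1}(k)^*]$, which is bounded by (7). The zero-mode and bias blocks are bounded by Lemma A.1. So clipping is inactive for a small constant $\eta$.

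By (8), the risk is a convex quadratic in the last layer, with $C$-Lipschitz gradient. For $\eta\le1/C$, the standard bound for projected gradient descent (Beck, 2017) gives
$$
\mathcal R(w_t^\circ)\le\frac\varepsilon4+\frac{\|w_0^L-w_*^L\|^2}{2\eta t}.
$$
The diameter of $\mathcal W$ is bounded independently of $N$. Hence $\mathcal R(w_{t_0}^\circ)\le\varepsilon/2$ for some $t_0$ independent of $N$.

Now restore the hidden updates and the noise. In a last-layer direction $v=(\Xi,b)$, the derivative of the risk is $2\langle\rho,\Xi X^{L-1}+b\rangle$. Its difference between $w$ and $w'$ equals
$$
2\langle\rho_w-\rho_{w'},\Xi X_w^{L-1}+b\rangle+2\langle\Xi^*\rho_{w'},X_w^{L-1}-X_{w'}^{L-1}\rangle .
$$
By (7), the bound (8) also holds with $\rho$ in place of $X^\ell$. With Lemma A.1, the difference is therefore at most $C\|v\|\|w-w'\|$. So the last-layer gradient is $C$-Lipschitz in all the parameters.

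Each hidden gradient step has norm at most $C\lambda$. Each noise increment has mean square at most $CT$, because the parameter dimension is $O(N)$. Since $\mathsf P$ is $1$-Lipschitz, induction gives
$$
\mathbb E\|w_{t_0}-w_{t_0}^\circ\|\le C_{t_0}(\lambda+\sqrt T).
$$
The risk is $C$-Lipschitz on $\mathcal W$ by Lemma A.1. Choose $\lambda,T>0$ small, independently of $N$. Markov's inequality then gives $\mathcal R(w_{t_0})\le\varepsilon$ with conditional probability at least $1-\varepsilon/2$. ∎

The last lemma is a standard universality property of random features. We include its proof for completeness.

**Lemma C.1.** For the unprojected local initialization, the $L^2(\nu)$ distance from $g$ to $\operatorname{span}\{X_i^{L-1}(0):i\le D\}$ tends to zero in probability as $D\to\infty$.

*Proof.* First, the functions $V\mapsto\phi(a\cdot V+b)$ have dense span in $L^2(\nu)$. Indeed, suppose that $\chi$ is orthogonal to all of them. It is then also orthogonal to the same functions with $\phi$ mollified. A non-affine Lipschitz function is not a polynomial, so for each $s$ some mollification has a nonzero $s$-th derivative at some $b$. Differentiating $s$ times at $a=0$ shows that $\chi$ is orthogonal to all monomials of degree $s$. As $\nu$ is Gaussian, $\chi=0$.

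Let $\mathsf K_D^\ell=D^{-1}\sum_iX_i^\ell(0)\otimes X_i^\ell(0)$, an operator on $L^2(\nu)$. Given the previous layer, the summands are independent and identically distributed. The law of large numbers, applied layer by layer, shows that the kernels converge pointwise in probability. Their fourth moments are bounded by a polynomial in the inputs, uniformly in $D$. Hence, in probability and in Hilbert–Schmidt norm,
$$
\mathsf K_D^\ell\to\mathsf K^\ell=\mathbb E\big[\phi(G^\ell)\otimes\phi(G^\ell)\big].
$$
Here $G^1$ is a Gaussian affine function, and $G^{\ell+1}$ is a centered Gaussian element of $L^2(\nu)$ with covariance $\sigma^2\mathsf K^\ell+\sigma_b^2\,1\otimes1$.

If $\mathsf K^\ell\chi=0$, then by continuity $\chi$ is orthogonal to $\phi(F)$ for every $F$ in the support of $G^\ell$. If that support contains the affine functions, the first paragraph shows that $\mathsf K^\ell$ is injective. Then $G^{\ell+1}$ has full support. By induction, $\mathsf K^{L-1}$ is injective, and so it has dense range.

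Choose $\chi$ with $\mathsf K^{L-1}\chi$ close to $g$. Then $\mathsf K_D^{L-1}\chi$ lies in the span of the features, and is close to $g$ with probability tending to one. ∎
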